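# The Memory Threshold of Deterministic Projection and Contraction Methods for Variational Inequalities with a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each iteration of a projection and contraction method for a variational inequality in $\mathbb{R}^n$ produces a half-space containing a solution. A limited-memory method keeps $m$ such half-spaces, or aggregates of them. We determine, to leading order in $n$, how large $m$ must be for the best residual after $N$ iterations to be $O(1/N)$ in fixed dimension, instead of the classical $O(1/\sqrt N)$. The operator is assumed to be Lipschitz continuous and the problem to have a Minty solution. We give a projection method that stores at most $n(n+9)/2$ half-spaces and has summable residuals, with a bound that is doubly exponential in $n$. Conversely, no deterministic contraction method with bounded prediction steps and fewer than $(n-1)(n-2)/2$ half-spaces has worst-case rate $O(1/N)$. The threshold is therefore $n^2/2+O(n)$. The upper bound covers solvable monotone problems with Lipschitz operators, while the lower bound allows nonmonotone operators.

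**Key words:** *limited memory, projection and contraction method, variational inequality problem, Minty solution, Fejér monotonicity, convergence rate*

**Mathematics Subject Classification:** *90C33, 65K15, 90C60*

## 1 Introduction

Let $\Omega\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F:\mathbb{R}^n\to\mathbb{R}^n$ be Lipschitz continuous. The problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle x-x^*,F(x^*)\rangle\ge0,\quad\forall x\in\Omega. \tag{1.1}$$

We assume that there is a *Minty solution*, that is, a point $x^*\in\Omega$ with

$$\langle x-x^*,F(x)\rangle\ge0,\quad\forall x\in\Omega. \tag{1.2}$$

If $F$ is monotone or pseudomonotone, every solution of (1.1) satisfies (1.2).

Projection and contraction methods [10] use (1.2) to separate the current iterate from $x^*$ by a half-space, and then move closer to $x^*$. The classical analysis shows that the squared residuals are summable, so the best of the first $N$ residuals is $O(1/\sqrt N)$. Following Han [9], Wang, Cai and Han [15] combined the new search direction with $m-1$ earlier ones, by analogy with conjugate gradients. They proved convergence, found that $m$ had little effect in their complementarity tests, and left the choice of $m$ for further study. Their work raises two questions. Can a fixed amount of memory improve the order of convergence of a contraction method? If so, how much is needed?

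With unlimited memory, an improvement follows from known results. Suppose that all half-spaces are retained, as in [16], and that each iterate is projected onto their intersection. The iterates are then self-contracted, and bounded self-contracted sequences in $\mathbb{R}^n$ have finite length [13, 7, 5]. This gives the rate $O(1/N)$, but the subproblems grow without bound. Selection and aggregation are the standard remedies in bundle and level methods [11, 3]. Since a projection is determined by at most $n$ half-spaces, one might expect a memory of about $n$ to preserve the rate.

We show that bounded memory suffices, but that it must be quadratic in the dimension. Let $m^*(n)$ be the least number of stored half-spaces with which a deterministic contraction method with bounded prediction steps has worst-case rate $O(1/N)$ on the above class of problems (Definitions 2.3 and 2.4). Our main result is

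$$\frac{(n-1)(n-2)}2\;\le\;m^*(n)\;\le\;\frac{n(n+9)}2. \tag{1.3}$$

The upper bound (Theorem 3.6) comes from sorting past steps into bins and storing the sum in each bin. The lower bound (Theorem 4.2) allows every way of selecting and aggregating half-spaces, and every correction step that the available half-spaces certify to be Fejér monotone. We also show that no amount of memory improves the worst-case order $1/N$. A sliding window of fixed length cannot improve on $1/\sqrt N$, even for monotone linear problems in the plane.

For monotone problems, the last iterate of the extragradient method has rate $O(1/\sqrt N)$ [6], and stationary linear schemes with finite memory cannot improve this order [8]. Anchoring gives $O(1/N)$ independently of the dimension [17], but it uses more than (1.2) and gives up Fejér monotonicity. Under (1.2), an ellipsoid-type method runs in polynomial time [1], but it is not a contraction method. Thus (1.3) concerns the contraction framework of [10, 15], and is not a statement about unrestricted oracle complexity. Recent work on memory in smooth minimization includes [12, 14]. We know of no earlier result that bounds $m^*(n)$ from above or shows it to be superlinear.

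Two devices below have precedents. Recursion on a subspace in which a convex set has become thin is used in nested convex body chasing [2], where all constraints are available. Adversaries working on nested scales appear in the memory lower bounds of [4], for a different model.

Section 2 defines the class of methods. Section 3 presents the algorithm and proves the upper bound. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $P_C$ for the Euclidean projection onto a closed convex set $C$, and $B(x,r)$ for a closed ball. Half-spaces are closed, and the whole space counts as a half-space. Recall that

$$\langle v-P_C(v),z-P_C(v)\rangle\le0,\quad\forall z\in C. \tag{2.1}$$

For $\beta>0$, the *predictor* at $x$ is $\tilde x=P_\Omega(x-\beta F(x))$. Put

$$e(x,\beta)=x-\tilde x,\qquad g(x,\beta)=e(x,\beta)-\beta[F(x)-F(\tilde x)],$$

$$H(x,\beta)=\{z\mid\langle g(x,\beta),z-\tilde x\rangle\le0\}.$$

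The residual $e(x,\beta)$ vanishes exactly at the solutions of (1.1).

**Lemma 2.1** ([18]). *If $0<\beta\le1$, then $\|e(x,1)\|\le\|e(x,\beta)\|/\beta$.*

**Lemma 2.2** ([10]). *Every Minty solution lies in $H(x,\beta)$. If*

$$\beta\|F(x)-F(\tilde x)\|\le\tfrac12\|e(x,\beta)\|, \tag{2.2}$$

*then $\operatorname{dist}(x,H(x,\beta))\ge\|e(x,\beta)\|/3$.*

*Proof.* By (2.1), $\langle x-\beta F(x)-\tilde x,\tilde x-x^*\rangle\ge0$. Adding $\beta\langle F(\tilde x),\tilde x-x^*\rangle\ge0$ gives the first claim. If $e\ne0$, then (2.2) gives $\langle e,g\rangle\ge\|e\|^2/2$ and $\|g\|\le3\|e\|/2$, and the distance is $\langle e,g\rangle/\|g\|$. □

Fix a constant $\bar\beta\ge1$.

**Definition 2.3.** A *contraction method with memory $m$* generates points $x^k$ and lists of at most $m$ half-spaces. The intersection of the $k$th list is denoted by $K_k$, and $K_0=\mathbb{R}^n$. At iteration $k$ the method chooses $\beta_k\in(0,\bar\beta]$ and sets $H_k=H(x^k,\beta_k)$. It then chooses $x^{k+1}$ and the next list so that

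$$\|x^{k+1}-z\|\le\|x^k-z\|\quad\text{and}\quad z\in K_{k+1},\qquad\forall z\in\Omega\cap K_k\cap H_k. \tag{2.3}$$

The choices are deterministic. They may depend on all values of $F$ at the iterates so far and at their predictors with $0<\beta\le\bar\beta$.

Only the half-spaces that justify the steps are counted. The method may use its entire history to decide what to keep. The algorithm of [15], with $\beta_k$ capped at $\bar\beta$, is of this type, since each of its stored directions comes with a linear inequality satisfied by the solutions.

**Definition 2.4.** Let

$$r_{n,m}(N)=\inf\ \sup\ \min_{0\le k<N}\|e(x^k,1)\|.$$

The infimum is over contraction methods with memory $m$. The supremum is over all $(F,\Omega,x^0)$ in $\mathbb{R}^n$ such that $F$ is $1$-Lipschitz and $B(x^0,1)$ contains a Minty solution. The *memory threshold* $m^*(n)$ is the least $m$ with $\sup_N N\,r_{n,m}(N)<\infty$.

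## 3 The Algorithm and its Convergence

### 3.1 Algorithm

Consider a path $x^0,x^1,\dots$ whose consecutive points are distinct. Put

$$p^k=x^{k+1}-x^k,\qquad\phi_k(z)=\langle p^k,z-x^{k+1}\rangle,\qquad G_k=\{z\mid\phi_k(z)\ge0\}.$$

For a linear subspace $V$ and times $s\le t$, define

$$\ell_V(s,t)=\sum_{s\le k<t}\|P_Vp^k\|,\qquad\ell=\ell_{\mathbb{R}^n},\qquad D(s,t)=\max_{s\le k\le t}\|x^k-x^s\|.$$

To *store* an affine function $f$ means to store the half-space $\{f\ge0\}$. We use the constants

$$C_0=1,\qquad M_j=100j^4\prod_{l=0}^{j-1}(5j^2C_l),\qquad C_j=18j\,C_{j-1}(M_j+5). \tag{3.1}$$

They satisfy $\log C_n=O(3^n)$.

The following rule watches a path and maintains a list of half-spaces. It is defined recursively on a subspace $W$, and its task is to limit the motion in the directions of $W$.

---

**Memory rule $\mathcal M(W)$.** If $W=\{0\}$, store nothing. Otherwise let $j=\dim W$ and run successive *epochs*.

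An epoch starting at time $t_0$ has center $c=x^{t_0}$ and radius

$$\rho(t)=D(t_0,t)+\ell_{W^\perp}(t_0,t).$$

Every epoch but the first inherits a *cage* of $j+1$ stored half-spaces, together with the final radius $\bar\rho$ of the preceding epoch. Store $f_0\equiv0$, and perform the following *stage* for $i=1,\dots,j$. Stage $i$ starts at time $t_{i-1}$.

1. Put $U_{i-1}=\operatorname{span}\{w_1,\dots,w_{i-1}\}$ and $V_i=W\cap U_{i-1}^\perp$. Start a new copy of $\mathcal M(U_{i-1})$. Let $E_i$ consist of an orthonormal basis of $V_i$ and its negatives. For each $v\in E_i$, store a *bin* $h_v\equiv0$.

2. If $i=j$ and there is a cage, replace it by two *walls*. The wall for $v\in E_j$ is a half-space that contains the intersection of the cage and on which
$$\langle v,z-c\rangle\le\tfrac1{10}\|z-c\|+\tfrac15\bar\rho. \tag{3.2}$$

3. After each step $p^k$, update $\mathcal M(U_{i-1})$ and add $\phi_k$ to one bin $h_v$ for which $\langle v,p^k\rangle$ is largest. The stage ends at the first time $t_i>t_{i-1}$ with
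$$\ell_{V_i}(t_{i-1},t_i)\ge M_j\,\rho(t_i).$$

4. Choose $v\in E_i$ maximizing $\langle v,\nabla h_v\rangle$. Store $f_i=h_v/\rho(t_i)$, and add the other bins, divided by $\rho(t_i)$, to $f_0$. Put $w_i=P_{V_i}\nabla f_i/\|P_{V_i}\nabla f_i\|$. Discard the bins and the copy of $\mathcal M(U_{i-1})$.

After stage $j$, discard the walls and start the next epoch with $f_0,\dots,f_j$ as its cage.

---

**Algorithm 1.** Choose $x^0\in\mathbb{R}^n$ and start $\mathcal M(\mathbb{R}^n)$. For $k=0,1,\dots$:

1. If $e(x^k,1)=0$, stop. Otherwise let $\beta_k$ be the largest of $1,\frac12,\frac14,\dots$ that satisfies (2.2) at $x^k$, and put $H_k=H(x^k,\beta_k)$.

2. Let $K_k$ be the intersection of all stored half-spaces, and set
$$x^{k+1}=P_{K_k\cap H_k}(x^k). \tag{3.3}$$

3. Pass the step $x^{k+1}-x^k$ to the memory rule.

---

**Remark 3.1.** The sum of the functions $\phi_k$ over a stage telescopes, so it stays bounded near $c$ however long the path is. A long path nevertheless gives some bin a large gradient. As all bins are nonnegative on $K_k$, the part of $K_k$ near $c$ must then be thin in a new direction $w_i$. The next stage hands the directions already known to be thin to a rule of lower dimension. After $j$ stages all directions of $W$ are thin.

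The projection (3.3) is a convex quadratic program of bounded size. The auxiliary data consist of $O(n^2)$ vectors and scalars. The algorithm needs neither the Lipschitz constant nor the distance to a solution.

### 3.2 Convergence analysis

A path *obeys* a rule if $x^{k+1}$ lies in every half-space that the rule stores at time $k$.

**Lemma 3.2.** *If $\dim W=j$, then $\mathcal M(W)$ stores at most $m_j=j(j+9)/2$ half-spaces. Each half-space stored after step $k$ contains the intersection of $G_k$ with those stored before the step. In particular, it contains $x^{k+1}$ if the path obeys the rule.*

*Proof.* The inclusion holds because the rule only forms nonnegative combinations, enlarges sets and discards half-spaces.

For the count, use induction and $m_j=m_{j-1}+j+4$. Stage $i$ stores $f_0,\dots,f_{i-1}$, the $2(j-i+1)$ bins, at most $m_{i-1}$ half-spaces for the inner rule, and the cage or the walls. For $i=j$ the total is at most $m_{j-1}+j+4=m_j$. For $i<j$ it is at most

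$$m_{i-1}+3j-i+3\le m_{j-2}+2j+4<m_j.\qquad\square$$

We shall prove by induction on $j=\dim W$ that $\mathcal M(W)$, started at time $s$, is well defined on every path that obeys it, and that

$$\ell(s,t)\le C_j\big(D(s,t)+\ell_{W^\perp}(s,t)\big),\quad\forall t\ge s. \tag{3.4}$$

For $j=0$ this is trivial. In the next two lemmas we assume it in all dimensions below $j$, and consider one epoch of $\mathcal M(W)$ on a path that obeys the rule.

**Lemma 3.3.** *Let $f_0,\dots,f_i$ be the functions held at the end of stage $i$. If they are all nonnegative at $z$, then*

$$\|P_{U_i}(z-x^{t_i})\|\le\tfrac1{10}\big(\|z-c\|+\rho(t_i)\big). \tag{3.5}$$

*Proof.* We have $2\phi_k(z)=\|z-x^k\|^2-\|z-x^{k+1}\|^2-\|p^k\|^2$. Summing over stage $l$ gives

$$\sum_{t_{l-1}\le k<t_l}\phi_k(z)\le\Big\langle x^{t_l}-x^{t_{l-1}},\,z-\frac{x^{t_l}+x^{t_{l-1}}}2\Big\rangle\le2\rho(t_l)\big(\|z-c\|+\rho(t_l)\big).$$

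The function $f_0+\dots+f_i$ is obtained by dividing these sums by $\rho(t_l)$ and adding over $l\le i$. Put $S=\|z-c\|+\rho(t_i)$. It follows that $0\le f_l(z)\le2jS$. By Lemma 3.2 the same argument applies at $x^{t_i}$, and gives $0\le f_l(x^{t_i})\le4j\rho(t_i)$. Hence $y=z-x^{t_i}$ and $b_l=\nabla f_l$ satisfy

$$\|y\|\le S,\qquad|\langle b_l,y\rangle|\le4jS\quad(1\le l\le i). \tag{3.6}$$

Let $\lambda_l=\ell_{V_l}(t_{l-1},t_l)/\rho(t_l)\ge M_j$. A step $p$ assigned to $h_v$ has $\langle v,p\rangle\ge\|P_{V_l}p\|/\sqrt j$, and there are at most $2j$ bins. The choice of $f_l$ and the definition of $\rho$ therefore give

$$\|P_{V_l}b_l\|\ge\frac{\lambda_l}{2j^2},\qquad\|P_{W^\perp}b_l\|\le1.$$

In particular, $w_l$ is well defined. Since $U_{l-1}^\perp=V_l\oplus W^\perp$ and $D(t_{l-1},t_l)\le2\rho(t_l)$, the estimate (3.4) for the inner rule gives

$$\|b_l\|\le\frac{\ell(t_{l-1},t_l)}{\rho(t_l)}\le C_{l-1}(\lambda_l+3)\le2C_{l-1}\lambda_l.$$

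Decompose $b_l$ along $U_{l-1}$, $V_l$ and $W^\perp$. Then (3.6) yields

$$\frac{\lambda_l}{2j^2}|\langle w_l,y\rangle|\le5jS+2C_{l-1}\lambda_l\|P_{U_{l-1}}y\|,$$

and so

$$\|P_{U_l}y\|\le\frac{10j^3S}{M_j}+5j^2C_{l-1}\|P_{U_{l-1}}y\|.$$

Iterating from $U_0=\{0\}$ and using (3.1), we obtain $\|P_{U_i}y\|\le S/10$. □

Apply Lemma 3.3 with $i=j$ to the preceding epoch, whose center is within $\bar\rho$ of $c$. Every point $z$ in the intersection of the inherited cage satisfies

$$\|P_W(z-c)\|\le\tfrac1{10}\|z-c\|+\tfrac15\bar\rho. \tag{3.7}$$

The points that violate (3.2) form a nonempty open convex set. By (3.7), this set misses the intersection of the cage, which contains $c$. A separating hyperplane supplies the required wall, so the rule is well defined.

**Lemma 3.4.** *At every time $t$ of an epoch other than the first, including its final time,*

$$\rho(t)\le\tfrac23\bar\rho+6\,\ell_{W^\perp}(t_0,t).$$

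*Proof.* Put $a=\ell_{W^\perp}(t_0,t)$ and $d_k=\|x^k-c\|$ for $t_0\le k\le t$. Up to the start of stage $j$, the points $x^k$ lie in the cage. By (3.7), $d_k\le d_k/10+\bar\rho/5+a$. The radius is therefore at most $\bar\rho/4+5a/2$ up to that time.

During stage $j$, the points $x^k$ satisfy both walls and the inequalities $f_0,\dots,f_{j-1}\ge0$. Write $\rho'=\rho(t_{j-1})$. The walls control the component in $V_j$, and (3.5) controls the component in $U_{j-1}$, which is absent if $j=1$. Thus

$$d_k\le\big(\tfrac1{10}d_k+\tfrac15\bar\rho\big)+\big(\tfrac1{10}(d_k+\rho')+\rho'\big)+a.$$

Since $\rho'\le\bar\rho/4+5a/2$, we get $d_k\le\frac35\bar\rho+5a$. Adding $a$ proves the claim. □

**Theorem 3.5.** *For every subspace $W$, the rule $\mathcal M(W)$ is well defined on the paths that obey it, and these paths satisfy (3.4).*

*Proof.* It remains to complete the induction step for (3.4). Truncate the path at time $t$, and let $\rho_0,\rho_1,\dots$ be the final radii of its epochs. The last epoch may be unfinished.

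Consider stage $i$ of an epoch with final radius $\rho_q$. Its stopping test fails before its last step, and that step has length at most $2\rho_q$. So the length of the stage projected onto $V_i$ is at most $(M_j+2)\rho_q$. By (3.4) for the inner rule, its full length is at most $C_{j-1}(M_j+5)\rho_q$. Consequently,

$$\ell(s,t)\le jC_{j-1}(M_j+5)\sum_q\rho_q.$$

The definition of $\rho_0$ and Lemma 3.4 give

$$\sum_q\rho_q\le D(s,t)+\tfrac23\sum_q\rho_q+6\,\ell_{W^\perp}(s,t).$$

Hence $\sum_q\rho_q\le18\big(D(s,t)+\ell_{W^\perp}(s,t)\big)$, which proves (3.4). □

**Theorem 3.6.** *Let $F$ be $L$-Lipschitz and let $x^*$ be a Minty solution. Algorithm 1 is a contraction method with memory $n(n+9)/2$, and*

$$\sum_k\|e(x^k,1)\|\le6C_n\max\{1,4L\}\,\|x^0-x^*\|. \tag{3.8}$$

*It either stops at a solution of (1.1) or converges to one. In particular, $r_{n,m}(N)\le24C_n/N$ whenever $m\ge n(n+9)/2$.*

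*Proof.* By (2.1) and (3.3), $K_k\cap H_k\subset G_k$. Lemma 3.2 then gives $K_k\cap H_k\subset K_{k+1}$. Together with the nonexpansiveness of the projection, this is (2.3). By Lemma 2.2 and induction, $x^*\in K_k\cap H_k$ for all $k$. The iterates are therefore well defined, and $D(0,t)\le2\|x^0-x^*\|$.

The path obeys $\mathcal M(\mathbb{R}^n)$, so Theorem 3.5 gives

$$\sum_k\|x^{k+1}-x^k\|\le2C_n\|x^0-x^*\|.$$

The line search has $1/\beta_k\le\max\{1,4L\}$. By Lemmas 2.1 and 2.2,

$$\|e(x^k,1)\|\le3\max\{1,4L\}\,\|x^{k+1}-x^k\|.$$

This proves (3.8). A sequence of finite length converges, and its limit has zero residual by continuity. □

The length estimate uses only the fact that the half-spaces $H_k$ have a common point. It therefore holds for any other source of separating half-spaces, such as the constraints of a consistent convex feasibility problem presented in arbitrary order.

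## 4 Lower Bounds

We first prove a lower bound for a geometric game, and then realize the game by a Lipschitz operator.

### 4.1 A game on polygonal paths

A *runner* and a *keeper* play in a closed ball $B$ centered at the origin of a $j$-dimensional Euclidean space. Initially $y^0=0$ and the keeper's list is empty. Let $K_t$ be the intersection of the list at time $t$. The runner chooses $y^{t+1}\in K_t\cap B$, different from $y^t$. This creates the *cut*

$$G_t=\{z\mid\langle y^{t+1}-y^t,z-y^{t+1}\rangle\ge0\}.$$

The keeper then announces a new finite list of half-spaces, each containing $K_t\cap G_t\cap B$. The game is invariant under scaling. Put $q_j=1+j(j-1)/2$.

**Lemma 4.1.** *For every $j\ge1$ and $M>0$ there are $\eta>0$ and a strategy for the runner in the unit ball with the following properties. All steps have length at least $\eta$. The strategy can be continued until the path has length at least $M$ or the keeper announces at least $q_j$ half-spaces.*

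The runner will approach a target while playing a tiny game of dimension $j-1$ sideways. The keeper must either allow a long path or devote $q_{j-1}$ half-spaces to the tiny game. In the second case too few half-spaces remain to hold the target in place.

*Proof.* For $j=1$, alternate between $0$ and $1$ while the list is empty. Let $j\ge2$ and assume the lemma for $j-1$. We need only describe play while all lists have at most $q_j-1=q_{j-1}+j-2$ members.

Choose $T\ge1$ with $T\ge M(1+\sqrt{1+12T})$. By scaling, it suffices to reach length $T$ in the ball $B$ of radius $1+\sqrt{1+12T}$. Put

$$\alpha=\frac1{6T},\quad\sigma=\frac\alpha{16},\quad\lambda=\frac{\sigma^2}{12},\quad\theta=\frac{\sigma\lambda}8,\quad r=\frac{\theta\sigma}2.$$

Play is divided into *episodes* and stops once the length reaches $T$. At the start of an episode, let $y$ be the runner's position and $K$ the intersection of the list. The runner maintains a *target* $c$ with

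$$B(c,\sigma)\subset K\cap B,\qquad\tfrac12\le d:=\|c-y\|\le2. \tag{4.1}$$

Initially $c$ is any unit vector.

*Step 1: one episode.* Let $u=(c-y)/d$, and write $(\zeta,h)$ for the point $y+\zeta+hu$ with $\zeta\perp u$. The convex set $A=K\cap B$ contains $y$ and $B(c,\sigma)$. Hence

$$B\big((0,h),\sigma\lambda/2\big)\subset A\qquad(\lambda\le h\le3\lambda). \tag{4.2}$$

The runner first moves to $(0,\lambda)$. He then uses the inductive strategy in the ball $B'$ of radius $r$ in $u^\perp$, aiming at length $\lambda/\alpha$. When this *inner* game reaches $\zeta^i$ after length $s_i$, he moves to $(\zeta^i,h_i)$, where $h_i=\lambda+\alpha s_i$. As $s_i\le\lambda/\alpha+2r$, all these points are within $3\lambda$ of $y$.

To define the inner keeper, put $Q_i=B'\times[h_i,3\lambda]$. Call a currently stored half-space $H$ *active* if it does not contain $Q_i$. The inner list consists of the sets

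$$\{\zeta\mid(\zeta,h)\in H\ \text{for all }h\in[h_i,3\lambda]\},\qquad H\text{ active}.$$

Each is given by one linear inequality. By (4.2), the inner list is initially empty.

A point $\zeta\in B'$ satisfies the inner list exactly when $\{\zeta\}\times[h_i,3\lambda]$ satisfies the actual list. So legal inner moves lift to legal moves. If such a $\zeta$ also satisfies the next inner cut, then $\{\zeta\}\times[h_{i+1},3\lambda]$ satisfies the next actual cut, and hence the next actual list. So the inner keeper also plays legally.

The episode ends with the inner game. It is a *success* if at least $q_{j-1}$ half-spaces are then active. Otherwise it is a *failure*, and its length is at least $\lambda/\alpha$.

*Step 2: every active half-space contains $B(c,2\sigma)$.* Up to inner time $i$, each cut created in the episode has the form

$$\psi(\zeta,h)=\langle a,\zeta-\zeta^l\rangle+\alpha(h-h_l)\ge0,\qquad\|a\|\le1,\quad l\le i.$$

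The first move corresponds to $a=0$. On $Q_i$ we have $\psi\ge-2r$. On $B(c,2\sigma)$ we have

$$\psi\ge-(2\sigma+r)+\alpha(d-2\sigma-3\lambda)\ge-3\sigma+\alpha/4=\sigma. \tag{4.3}$$

Take any $q\in Q_i$ and $p\in B(c,2\sigma)$, and put $z=(1-\theta)q+\theta p$. Then $\psi(z)\ge-2r+\theta\sigma=0$ for every such cut. Since $\|p-q\|\le3$ and $r+3\theta\le\sigma\lambda/2$, (4.2) also gives $z\in A$. By the rules of the game, $z$ lies in every stored half-space.

The complement of a half-space is convex, so a stored half-space cannot exclude both $q$ and $p$. This proves the claim. By (4.1) and (4.3), all stored half-spaces, active or not, still contain $B(c,\sigma)$.

*Step 3: moving the target.* Let $y'$ be the position at the end of the episode. Then $d-3\lambda\le\|c-y'\|\le d$. The target is left unchanged unless the episode is a success and $\|c-y'\|\le1$.

In that case at most $j-2$ half-spaces are inactive. Choose a unit vector $w$ orthogonal to their normals and to $c-y'$, with $\langle w,c\rangle\le0$. The new target is $c^+=c+\sigma w$. The ball $B(c^+,\sigma)$ lies in the active half-spaces by Step 2. It lies in the inactive ones because they are invariant under translation along $w$. Moreover,

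$$d^2\le(d-3\lambda)^2+\sigma^2\le\|c^+-y'\|^2\le1+\sigma^2,\qquad\|c^+\|^2\le\|c\|^2+\sigma^2.$$

*Step 4: the invariant.* A success does not decrease $\min\{d,1\}$, and a failure decreases it by at most $3\lambda$. Before the length reaches $T$ there are at most $\alpha T/\lambda$ failures. Thus $d\ge1-3\alpha T=1/2$, and $d\le2$ by Step 3.

There are at most $T/\lambda$ completed episodes, so $\|c\|^2\le1+\sigma^2T/\lambda=1+12T$. Hence $B(c,\sigma)\subset B$, and (4.1) persists until the length reaches $T$. Finally, each step has length $\lambda$ or is at least as long as an inner step. This gives a lower bound on the steps that depends only on $j$ and $M$. □

### 4.2 From the game to a variational inequality

**Theorem 4.2.** *If $n\ge3$ and $m<(n-1)(n-2)/2$, then*

$$\lim_{N\to\infty}N\,r_{n,m}(N)=\infty.$$

*This remains true if the problems are restricted to those with $\Omega=\mathbb{R}^n$ and $\langle F(z),z-x^*\rangle>0$ for all $z\ne x^*$.*

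*Proof.* Fix $\alpha\in(0,\frac1{10}]$ and put

$$M=\alpha^{-2},\qquad R=8/\alpha,\qquad\varepsilon=\frac M{24\bar\beta N},\qquad x^0=0,\qquad x^*=(0,R)\in\mathbb{R}^{n-1}\times\mathbb{R}.$$

The rescaling $F\mapsto F(R\,\cdot)/R$ preserves the class of methods and the Lipschitz constant. So we may work at initial distance $R$ and divide the residuals by $R$ at the end.

Take the strategy and the number $\eta\le2$ from Lemma 4.1 for dimension $n-1$ and length $M$. Denote the ball and the cuts of this game by $B'$ and $G'_t$. Below, $O(\cdot)$ and $o(1)$ refer to $N\to\infty$. They depend only on $n,\alpha,\bar\beta$, and not on the method or the iteration.

*Step 1: the operator.* Our keeper will always retain the latest cut. Let $\zeta^t$ be the runner's vertices, $s_t$ the length up to $\zeta^t$, and $a^t$ the unit direction of $\zeta^{t+1}-\zeta^t$. Then $\langle a^{t-1},a^t\rangle\ge0$. Put

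$$y^t=(\zeta^t,\alpha s_t),\qquad u^t=(a^t,\alpha),\qquad u^{-1}=u^0.$$

Vectors in the segment $[u^{t-1},u^t]$ have squared norms in $[\frac12,1.01]$ and pairwise inner products at least $\alpha^2$.

Let $\pi$ be the piecewise affine curve with $\pi(s_t)=y^t$, extended affinely at both ends. With $\varrho=\alpha^2\eta/4$ and $\Lambda=3+1/(\alpha\varrho)$, define

$$\gamma(s)=\frac1{2\varrho}\int_{s-\varrho}^{s+\varrho}\pi(s')\,ds',\qquad v(z)=\gamma'(z_n/\alpha)+\Lambda\big(\gamma(z_n/\alpha)-z\big).$$

The derivative $\gamma'$ is $(1/\varrho)$-Lipschitz, and the last coordinate of $v$ equals $\alpha$.

Fix a Lipschitz function $\kappa:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Writing $s=z_n/\alpha$, set

$$\chi(z)=\kappa\big(\Lambda\|z-\gamma(s)\|\big)\,\kappa(-s)\,\kappa(s-M+2),$$

$$F(z)=\varepsilon\big[-\chi(z)v(z)+(1-\chi(z))(z-x^*)\big].$$

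Where $\chi>0$, the components of $z$ and $v(z)$ in $\mathbb{R}^{n-1}$ have norm at most $2$. There we have

$$\langle v(z),x^*-z\rangle\ge-4+\alpha(R-\alpha M)=3.$$

Hence $\langle F(z),z-x^*\rangle>0$ for all $z\ne x^*$. The map $F/\varepsilon$ has Lipschitz constant $O(1)$, so $F$ is $1$-Lipschitz for large $N$.

The value $F(z)$ depends on $\pi$ only up to the parameter $z_n/\alpha+\varrho$. This allows us to construct $\pi$ while the method runs.

*Step 2: the invariants.* We maintain parameters $0=\tau_0\le\tau_1\le\cdots$ and points $w^k=\gamma(\tau_k)$. These points will stay near the iterates and satisfy the stored half-spaces, so that (2.3) prevents long steps.

In *phase* $t$ the vertices up to $y^{t+1}$ are known. Phase $0$ starts with the runner's first move. Phase $t$ ends as soon as $\tau_k\ge(s_t+s_{t+1})/2$. We show by induction that, for $k\le N$ in phase $t$,

$$\|x^k-w^k\|^2\le2\bar\beta\varepsilon,\qquad\tau_k\le12\bar\beta\varepsilon k\le M/2, \tag{4.4}$$

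$$\gamma\big([\tau_k,s_{t+1}-\varrho]\big)\cup\{y^{t+1}\}\subset K_k. \tag{4.5}$$

Both statements hold for $k=0$.

*Step 3: the new half-space.* By (4.4), $x^k$ and all its admissible predictors are within $o(1)$ of $w^k$. At these points $F$ is already determined and equals $-\varepsilon v$. If $\tilde x$ is the chosen predictor, then

$$\|\tilde x-x^k\|\le1.1\bar\beta\varepsilon,\qquad H_k=\{z\mid\langle v(\tilde x),z-\tilde x\rangle\ge0\},\qquad v(\tilde x)=\gamma'(\tau_k)+o(1).$$

On $[\tau_k,s_{t+1}-\varrho]$ we have $\gamma'\in[u^{t-1},u^t]$, and so $\langle v(\tilde x),\gamma'\rangle\ge\alpha^2/2$. There is therefore a least $\tau_{k+1}\ge\tau_k$ with $\gamma(\tau_{k+1})\in H_k$. It satisfies $\delta_k:=\tau_{k+1}-\tau_k=o(1)$, and $H_k$ contains the rest of the arc in (4.5).

We claim that $H_k$ also contains

$$Z_t=(G'_{t-1}\cap G'_t\cap B')\times[\alpha s_{t+1},\infty),$$

where $G'_{-1}=\mathbb{R}^{n-1}$. Since the last coordinate of $v$ is positive, it suffices to consider $z\in Z_t$ with $z_n=\alpha s_{t+1}$. For such $z$,

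$$\langle u^t,z-w^k\rangle\ge\langle u^t,y^{t+1}-w^k\rangle\ge\alpha^2(s_{t+1}-\tau_k)\ge\alpha^2\eta/2.$$

If $\gamma'(\tau_k)\ne u^t$, then $t\ge1$ and $\tau_k<s_t+\varrho$. In this case also

$$\langle u^{t-1},z-w^k\rangle\ge\langle u^{t-1},z-y^t-\varrho u^t\rangle\ge\alpha^2\eta-2\varrho=\alpha^2\eta/2.$$

Thus $\langle\gamma'(\tau_k),z-w^k\rangle\ge\alpha^2\eta/2$. As $\|z-w^k\|=O(1)$, the claim follows for large $N$. Since $y^{t+1}\in Z_t$, (2.3) shows that (4.5) holds at $k+1$.

*Step 4: the progress of one iteration.* Put $d_k=\|x^k-w^k\|$ and $E=\|x^k-w^{k+1}\|$. Since $w^{k+1}\in K_k\cap H_k$, (2.3) gives $d_{k+1}\le E$. We claim that

$$E^2\le d_k^2+2\delta_k(2\bar\beta\varepsilon-E^2)-\delta_k^2/3. \tag{4.6}$$

This is clear if $\delta_k=0$. Otherwise put $b=w^{k+1}-\tilde x$ and $u=\gamma'(\tau_{k+1})$. Then $\langle v(\tilde x),b\rangle=0$ and $|\tilde x_n/\alpha-\tau_{k+1}|\le\|b\|/\alpha=o(1)$. Expanding $\gamma$ at $\tau_{k+1}$ gives

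$$v(\tilde x)=(1+o(1))u+\Lambda b+\xi,\qquad\|\xi\|\le\Big(\frac1{\alpha\varrho}+o(1)\Big)\|b\|.$$

Taking the inner product with $b$ and using the choice of $\Lambda$, we get $\langle u,b\rangle\le-\|b\|^2$. Since $\|\tilde x-x^k\|\le1.1\bar\beta\varepsilon$ and $E=o(1)$, it follows that

$$\langle u,w^{k+1}-x^k\rangle\le2\bar\beta\varepsilon-E^2.$$

The vector $\Delta=w^{k+1}-w^k$ satisfies $\Delta=\delta_ku+O(\delta_k^2)$ and $\|\Delta\|^2\ge\delta_k^2/2$. Substituting these estimates into the identity

$$E^2=d_k^2+2\langle\Delta,w^{k+1}-x^k\rangle-\|\Delta\|^2$$

proves (4.6).

By (4.6), $E^2\le\max\{d_k^2,2\bar\beta\varepsilon\}$, which is the first part of (4.4) at $k+1$. Summing (4.6) over the iterations gives $\sum_{i\le k}\delta_i^2\le12\bar\beta\varepsilon\,\tau_{k+1}$. By the Cauchy–Schwarz inequality, $\tau_{k+1}^2\le(k+1)\sum_{i\le k}\delta_i^2$. The second part of (4.4) follows.

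*Step 5: the end of a phase.* Suppose that phase $t$ ends at time $k$. The keeper announces $G'_t$ and, for each half-space $H$ stored by the method, the set

$$\{\zeta\mid(\zeta,h)\in H\ \text{for all }h\ge\alpha s_{t+1}\}.$$

To see that this is legal, let $\zeta\in G'_t\cap B'$ satisfy the previous list. The ray $\{\zeta\}\times[\alpha s_{t+1},\infty)$ satisfied the method's list at the start of the phase. It lies in $Z_t$, and hence in every half-space generated during the phase. By (2.3), it lies in $K_k$. In particular the announced sets contain $\zeta^{t+1}$, so they are half-spaces.

The list has at most $m+1<q_{n-1}$ members, and $s_{t+1}\le\tau_k+1<M$. Lemma 4.1 therefore supplies $\zeta^{t+2}$, and $y^{t+2}\in K_k$. Since $\tau_k$ exceeds $(s_t+s_{t+1})/2$ by only $o(1)$, the point $w^k$ lies on the straight part of $\gamma$ between $y^t$ and $y^{t+1}$. The triangle with vertices $w^k,y^{t+1},y^{t+2}$ lies in $K_k$ and contains $\gamma([\tau_k,s_{t+2}-\varrho])$. This is (4.5) for phase $t+1$.

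*Step 6: conclusion.* After $N$ iterations, finish the game against a keeper who retains only the latest cut. This determines $F$ and changes no value seen by the method. By (4.4), $\|F(x^k)\|\ge\varepsilon/2$ for all $k<N$. Thus, for all large $N$,

$$N\,r_{n,m}(N)\ge\frac{N\varepsilon}{2R}=\frac1{384\,\bar\beta\,\alpha}.$$

Since $\alpha$ can be arbitrarily small, the theorem follows. □

Theorems 3.6 and 4.2 together prove (1.3).

### 4.3 Two monotone examples

The first example shows that the worst-case order in Theorem 3.6 cannot be improved by more memory.

**Proposition 4.3.** *For all $n,m,N$ we have $r_{n,m}(N)\ge1/(16\bar\beta N)$, even on monotone problems.*

*Proof.* Let $u$ be the last coordinate vector and $\varepsilon=1/(16\bar\beta N)$. Take $\Omega=\mathbb{R}^n$, $x^0=0$, $x^*=u$ and $F(z)=\max\{-\varepsilon,z_n-1\}\,u$. As long as $x^k_n\le1/4$, the residual is $\varepsilon$ and $H_k=\{z\mid z_n\ge x^k_n+\beta_k\varepsilon\}$.

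Put $\tau_0=0$, $\tau_{k+1}=\max\{\tau_k,x_n^k+\beta_k\varepsilon\}$ and $\delta_k=\tau_{k+1}-\tau_k$. Since $\tau_{k+1}u\in K_k\cap H_k$, the numbers $d_k=\|x^k-\tau_ku\|$ satisfy

$$d_{k+1}^2\le d_k^2+2\bar\beta\varepsilon\delta_k-\delta_k^2.$$

Summing and using the Cauchy–Schwarz inequality, we obtain $\tau_k\le2\bar\beta\varepsilon k\le1/8$ and $d_k\le1/8$ for $k\le N$. So the condition $x_n^k\le1/4$ persists. □

The second example shows that keeping the most recent half-spaces is not enough.

**Proposition 4.4.** *Suppose that a contraction method always has $K_k\supset H_{k-m}\cap\dots\cap H_{k-1}$, where negative indices are omitted. For every $N\ge\max\{1,m^2\}$ there is a monotone linear $1$-Lipschitz problem in $\mathbb{R}^2$ with $\|x^0-x^*\|=1$ and*

$$\min_{k<N}\|e(x^k,1)\|\ge\frac1{2\bar\beta\sqrt N}.$$

*Proof.* Identify $\Omega=\mathbb{R}^2$ with $\mathbb{C}$. Put $\omega=N^{-1/2}$, $F(z)=-\mathrm{i}\omega z/\bar\beta$, $x^0=1$ and $x^*=0$. If $x^k$ has argument $\theta_k$, then its predictor has argument $\tilde\theta_k\in[\theta_k,\theta_k+\omega]$. The set $H_k$ is the half-plane of arguments $[\tilde\theta_k,\tilde\theta_k+\pi]$.

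Let $\psi_{-1}=\theta_0=0$ and $\psi_k=\max\{\psi_{k-1},\tilde\theta_k\}$. Assume inductively that $|\theta_l-\psi_{l-1}|\le\omega$ for $l\le k$. Then $0\le\psi_l-\theta_l\le\omega$ and $\psi_l-\psi_{l-1}\le2\omega$. Hence

$$0\le\psi_k-\tilde\theta_l\le(2m+1)\omega<\pi\qquad(k-m\le l\le k).$$

The ray of argument $\psi_k$ therefore lies in $K_k\cap H_k$. Apply (2.3) at the origin and at points tending to infinity along this ray. The norm of the iterate does not increase, and its component along the ray does not decrease. Thus we may take $|\theta_{k+1}-\psi_k|\le\omega$, and $\|x^{k+1}\|\ge\|x^k\|\cos\omega$. Finally, $\cos^N\omega\ge1-N\omega^2/2=1/2$. □

## 5 Conclusions

For Lipschitz variational inequalities with a Minty solution in fixed dimension, a memory independent of the accuracy improves the best-residual rate of projection and contraction methods from $O(1/\sqrt N)$ to $O(1/N)$. For deterministic methods with bounded prediction steps this order is optimal, and it requires $n^2/2+O(n)$ stored half-spaces.

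Our bound $C_n$ is doubly exponential, and we make no claim about the practical efficiency of Algorithm 1. We have not determined the linear term of $m^*(n)$, nor whether randomization lowers the threshold. For monotone problems, Theorem 3.6 shows that quadratic memory suffices and Proposition 4.4 shows that no fixed sliding window does. Whether monotonicity lowers the threshold remains open.
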